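# The Minimax Error of Quantile Treatment Effects When Treated and Control Shocks Can Be Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantile treatment effect on one treated unit in a quantile factor model with $N$ controls and $T$ periods. The factors are strong, bounded and of known number, and the control errors are independent. As in Xu and Zheng (2025), the dependence between treated and control errors is unrestricted. If the treated error is strongly mixing with an $s$-Hölder density and $T\log N/N\to\infty$, the minimax error is asymptotically
$$\kappa\sigma\sqrt{\frac{\log N}{(1+s)N}},$$
where $\sigma$ bounds the noise in the estimated factors and $\kappa$ bounds the extrapolation between pre- and post-treatment factors. Smoothness thus changes only the constant. Uniformly $\sqrt T$-consistent estimation is possible if and only if $T\log N=O(N)$, which excludes the regime $N\propto T$ of Xu and Zheng. The lower bound comes from observationally equivalent models in which all errors are uncorrelated given the factors. The unsmoothed two-stage estimator attains the optimal rate, and a reweighted version approaches the optimal constant.

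## 1 Introduction

Synthetic control methods (Abadie, Diamond and Hainmueller, 2010) evaluate an intervention on one unit by predicting its untreated outcome from other units. With many controls, the prediction is often built from a factor model (Xu, 2017). Xu and Zheng (2025, hereafter XZ) carry this idea to the quantile treatment effect on the treated (QTT). They estimate quantile factors from the controls, following Chen, Dolado and Gonzalo (2021), and use them in a quantile regression for the treated unit. Their Theorem 2 states that, when $N\propto T$, a smoothed version of this estimator is asymptotically normal at rate $\sqrt T$, as if the factors were observed.

XZ assume that the control errors are independent and that the treated errors are mixing. None of their assumptions links the two groups. This freedom matters in applications, since a large economy may well respond to idiosyncratic shocks elsewhere. Fan, Masini and Medeiros (2022) build a counterfactual method on dependence of this kind.

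In this paper, we determine what that freedom costs. Let $\sigma/\sqrt N$ bound the asymptotic standard deviation of the treated unit's estimated common component, let the treated error density have Hölder smoothness $s\ge0$, and put
$$\omega_N=\sigma\sqrt{\frac{\log N}{(1+s)N}} .$$
Under the assumptions of Section 3 we obtain three results.

Firstly, no estimator has worst-case error below $(1-o(1))\kappa\omega_N$, however large $T$ is. The constant $\kappa$ is governed by an $\ell_1$ weighting problem over time periods. The bound is a failure of identification: a model with independent errors generates exactly the same data as models with other QTTs. In those models the treated error is still mean independent of all control errors, given the factors.

Secondly, the construction can be made to satisfy Assumptions 1–7 of XZ. Along triangular arrays satisfying those assumptions, no estimator is guaranteed to be $\sqrt T$-consistent.

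Finally, the bound is sharp. The unsmoothed two-stage estimator has error $O_p(\omega_N+T^{-1/2})$ under arbitrary dependence between treated and control errors. A reweighted estimator approaches the constant $\kappa$, and a Gaussian example shows that the two-stage estimator can lose a factor $\sqrt{1+s}$.

The logarithm has a simple heuristic source, in the bounds of Makarov (1981) and Rüschendorf (1982) for a sum with given marginals. Fan and Park (2010) apply these bounds to treatment effects. The second stage sees roughly $\epsilon-\sigma Z/\sqrt N$, with $Z$ standard normal. Suppose a window of probability $p$ around the quantile of $\epsilon$ coincides with the upper $p$-tail of $Z$. The observed quantile then moves by about $\sigma\sqrt{2\log(1/p)/N}$. A smooth density can hide this distortion when $p$ is about $N^{-1/(2+2s)}$. This calculation concerns one estimator. To cover all estimators we must match the law of the whole panel, and that is the main construction of the paper.

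The closest literature addresses different questions. For mean regressions, Bai and Ng (2006) give conditions, including $\sqrt T/N\to0$, under which estimated factors can be treated as known. Bai and Wang (2026) develop factor-based inference for causal effects. Chesher (2017) studies quantile regression with small independent measurement error, where the distortion is of the order of the error variance, here $1/N$. Chen and Feng (2026) estimate factors that may be weak at some quantiles. Liu (2026) allows dependent errors in quantile factor models, proves a minimax bound for the common component, and shows that uncorrelated errors can conceal an extra quantile factor. In our examples the control panel is an exact quantile factor model and is estimated at the usual rate. The loss arises entirely in passing from the factors to the QTT.

Section 2 gives the model and the estimators. Section 3 states the lower and upper bounds, Section 4 gives the Gaussian example, and Section 5 concludes. Proofs are in the Appendix.

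## 2 Framework

### 2.1 Model

Fix $\tau\in(0,1)$. Unit $1$ is treated after period $T_0$, and units $2,\dots,N+1$ are controls. With $d_t=\mathbf 1(t>T_0)$, $w_t=(f_t',d_t)'$ and $\beta=(\lambda_1',\delta)'$, the model of XZ is
$$y_{1t}=w_t'\beta+\epsilon_{1t},\qquad y_{it}=\lambda_i'f_t+\epsilon_{it}\quad(i\ge2),\qquad t=1,\dots,T.$$
The factors $f_t\in\mathbb R^r$ and the loadings are unobserved, $r$ is known, and every error has $\tau$-quantile zero given the factors. The QTT is $\delta$.

We treat the factors as fixed. When they are random, our assumptions are imposed conditionally on their path. We write $\rho_\tau$ for the check function, $h_{it}$ for the density of $\epsilon_{it}$, $|\cdot|$ for the Euclidean norm, and $b=(b_\lambda',b_\delta)'$ for a vector in $\mathbb R^{r+1}$. The constant $B$ is a known bound on the parameters.

### 2.2 Estimation

The first estimator is the unsmoothed estimator (NQTT) of XZ, with a global minimizer in the first stage, one further factor update, and a trimming rule.

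**Algorithm 1 (Two-Stage Estimator).**

*Step 1:* Let $\widehat\Pi$ minimize $\sum_{i\ge2}\sum_t\rho_\tau(y_{it}-\Pi_{it})$ over matrices of rank at most $r$ with entries in $[-B^2,B^2]$. Choose $\widehat\Lambda$ with $\widehat\Lambda'\widehat\Lambda/N=I_r$ whose column space contains that of $\widehat\Pi$.

*Step 2:* For each $t$, let $\widehat f_t$ be the $\tau$-quantile regression coefficient of the control outcomes on $\widehat\Lambda$. Replace it by zero if its norm exceeds $2B$. Put $\widehat w_t=(\widehat f_t',d_t)'$.

*Step 3:* Let $\widehat\beta=(\widehat\lambda_1',\widehat\delta)'$ minimize $\sum_t\rho_\tau(y_{1t}-\widehat w_t'b)$ over $b$. Put $\widehat\epsilon_t=y_{1t}-\widehat w_t'\widehat\beta$.

The second estimator corrects $\widehat\delta$ using smoothed quantiles of the residuals, in the spirit of Horowitz (1998). Fix a small $\eta>0$ and set $\gamma=N^{-1/(2+2s)}$.

Take a bounded, compactly supported kernel $k$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor+1$, whose negative part satisfies $\int k_-\le\eta$. To obtain one, start from the uniform density on $[-1,1]$, with moments $m_j$, and subtract $\sum_{j=1}^{\lfloor s\rfloor+1}m_jW^{-j-1}\psi_j(x/W)$. Here the $\psi_j$ are polynomials restricted to $[-1,1]$ and biorthogonal to $1,x,\dots,x^{\lfloor s\rfloor+1}$. The subtracted term has $L^1$ norm $O(1/W)$, so a large $W$ suffices. Let $G_\pm(x)=\int_{-\infty}^xk_\pm$.

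**Algorithm 2 (Reweighted Estimator).**

*Step 1:* Let $c_1,\dots,c_n$ be an $\eta$-net of the ball of radius $2B+1$ in $\mathbb R^{r+1}$. Let $\varphi_j:\mathbb R^{r+1}\to[0,1]$ be smooth, equal to one within distance $\eta$ of $c_j$ and to zero beyond distance $2\eta$. Retain $j$ if $T^{-1}\sum_t\varphi_j(\widehat w_t)\ge\eta/n$.

*Step 2:* For each retained $j$, let $\widehat q_j$ be the smallest root of the continuous nondecreasing function
$$M_j(q)=\frac1T\sum_t\varphi_j(\widehat w_t)\left[G_+\!\left(\frac{q-\widehat\epsilon_t}{\gamma}\right)-G_-\!\left(\frac{-\widehat\epsilon_t}{\gamma}\right)-\tau\right].$$

*Step 3:* Over the retained $j$, choose weights minimizing $\sum_j|\pi_j|$ subject to $\sum_j\pi_jc_j=(0,\dots,0,1)'$. Use zero weights if this is infeasible. Report $\check\delta=\widehat\delta+\sum_j\pi_j\widehat q_j$.

## 3 Asymptotic Theory

The constants $r,\tau,s,B,\underline h,\sigma,\kappa$ are fixed, and limits are taken as $N,T\to\infty$.

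**Assumption 1 (Strong and Bounded Factors).** $N^{-1}\sum_{i\ge2}\lambda_i\lambda_i'=I_r$. All of $|\lambda_i|$, $|f_t|$ and $|\delta|$ are at most $B$. The smallest eigenvalue of $T^{-1}\sum_tw_tw_t'$ is at least $1/B$.

**Assumption 2 (Control Errors).** The errors $\epsilon_{it}$, $i\ge2$, are independent across $i$ and $t$. Their densities are bounded by $B$, are $B$-Lipschitz, and satisfy $h_{it}(0)\ge\underline h>0$.

**Assumption 3 (Treated Errors).** Each $h_{1t}$ has Hölder norm of order $s$ at most $B$ and is at least $1/B$ on $[-1/B,1/B]$. For $s=0$ the norm is the supremum norm. The strong mixing coefficients of $\{\epsilon_{1t}\}$ sum to at most $B$.

**Assumption 4 (Noise and Extrapolation).** (i) $\sqrt{\tau(1-\tau)}\,|\lambda_1|/\underline h\le\sigma$. (ii) For every $b$, at least $T/B$ periods satisfy $|w_t'b|\ge|b_\delta|/\kappa$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4. It places no restriction on the dependence between treated and control errors. The identity matrix in Assumption 1 is a normalization. We do not impose XZ's requirements that the treated errors be stationary and have the same conditional law before and after treatment. Corollary 2 covers those requirements separately.

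To interpret $\kappa$, consider the dual linear programs
$$\kappa_*=\max\Big\{b_\delta:\max_t|w_t'b|\le1\Big\}=\min\Big\{\sum_t|\pi_t|:\sum_t\pi_tf_t=0,\ \sum_t\pi_td_t=1\Big\}.$$
Such programs are familiar from optimal design (Elfving, 1952) and optimal recovery (Donoho, 1994). Assumption 4(ii) says that $\kappa_*\le\kappa$, and that this survives the deletion of fewer than $T/B$ periods. If the factors include a constant, then $\kappa_*\ge2$, with equality exactly when the convex hulls of the pre- and post-treatment factors intersect.

Our first result holds near every design.

**Theorem 1 (Observational Equivalence).** *Let $(\lambda_i)_{i\ge2}$, $(f_t^0)$ and $\beta^0$ satisfy Assumption 1 with a constant $B_0$, and Assumption 4(i) with equality. Write $w_t^0=(f_t^{0\prime},d_t)'$. Let $B$ be sufficiently large in terms of $B_0,\tau,\underline h,s$, and fix $\zeta\in(0,1)$. The following holds for all $N$ above a threshold that does not depend on $T$.*

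*There is a model $P^0$ with parameter $\beta^0$ and factors $f_t=f_t^0+u_t$, where the $u_t$ are i.i.d. and bounded by $o(1)$, in which the treated errors are i.i.d. normal and independent of everything else. For every $b\ne0$ with $\max_t|b'w_t^0|\le1$, there is a model $P^b$ with parameter $\beta^0+(1-\zeta)\omega_Nb$ such that:*

*(i) The observed panel has the same law under $P^b$ and $P^0$. The factors and control errors also have the same joint law.*

*(ii) Given the factors, both models satisfy Assumptions 1–3 and have independent periods.*

*(iii) Under $P^b$ and given the factors, $\epsilon_{1t}$ is mean independent of all control errors. The joint law of $(\epsilon_{1t},\dots,\epsilon_{N+1,t})$ is within $O(\gamma\log^2N)$ in total variation of the product of its marginals.*

Thus the data from the independent model $P^0$ are compatible with every QTT within $(1-\zeta)\kappa_*\omega_N$ of $\delta^0$. By (iii), no condition on the conditional covariances between errors can exclude these alternatives.

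**Corollary 1 (Minimax Lower Bound).** *Let $\kappa>1$ and let $B$ be sufficiently large in terms of the other constants. For each $\zeta\in(0,1)$ and all large $N$ and $T$, every estimator $\bar\delta$ satisfies*
$$\sup_{P\in\mathcal P}P\big(|\bar\delta-\delta|\ge(1-\zeta)\kappa\omega_N\big)\ge\frac12,\qquad \sup_{P\in\mathcal P}P\Big(|\bar\delta-\delta|\ge\frac1{2\sqrt T}\Big)\ge\frac14 .$$

**Corollary 2 (The Assumptions of XZ).** *Let $N=T=2T_0$. There are two triangular arrays of one-factor models with random factors, both satisfying Assumptions 1–7 of XZ, that generate the same observed data and have QTTs differing by a positive multiple of $\sqrt{\log T/T}$. Hence no estimator makes $\sqrt T(\bar\delta-\delta)$ tight along both.*

In these arrays the treated errors are stationary unconditionally, and their conditional law depends on the factor, as XZ allow. The pre- and post-treatment factors have disjoint supports.

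The corollary shows that Theorem 2 of XZ needs a further assumption if it is to hold along triangular arrays. Their proof implicitly uses one in two places. It applies a lemma for nonrandom weights to the treated scores, and it takes expectations over the treated errors with the estimated factors held fixed.

We now turn to upper bounds.

**Theorem 2 (Optimal Rate).** *Uniformly over $\mathcal P$, $\ \widehat\delta-\delta=O_p(\omega_N+T^{-1/2})$.*

**Theorem 3 (Optimal Constant).** *For each $\zeta>0$ and each sufficiently small fixed $\eta$, uniformly over $\mathcal P$,*
$$|\check\delta-\delta|\le(1+\zeta)\kappa\omega_N+O_p(T^{-1/2}).$$

Neither theorem restricts the relative growth of $N$ and $T$. Under the conditions of Corollary 1, a uniformly $\sqrt T$-consistent estimator therefore exists if and only if $T\log N=O(N)$.

If $T\log N/N\to\infty$, as when $N\propto T$, then $\kappa\omega_N$ is the exact minimax error in the following sense. For each $\zeta>0$, the error can be kept below $(1+\zeta)\kappa\omega_N$ with probability tending to one uniformly. No estimator keeps it below $(1-\zeta)\kappa\omega_N$ with probability uniformly above one half. Algorithm 2 uses $s$, but its steps do not involve $\sigma$ or $\kappa$.

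## 4 A Gaussian Example

The two-stage estimator can fail to be $\sqrt T$-consistent even when all parameters and marginal laws are fixed. Take $r=1$, $\tau=1/2$, $\lambda_i=1$ for all $i$, $f_t=1-2d_t$ and $N=T=2T_0$. Let every error be standard normal. Then $\sigma=\sqrt{\pi/2}$ and $\kappa=2$.

**Proposition 1.** *For each $\zeta\in(0,1)$ there are joint laws for the errors, i.i.d. over $t$, under which the control errors are independent, $\epsilon_{1t}$ is symmetric about zero given all control errors, and*
$$P\Big(\widehat\delta-\delta\le-(1-\zeta)\kappa\sigma\sqrt{\log N/N}\Big)\to1 .$$

This model belongs to $\mathcal P$ for every $s$, once $B$ is large. On that class the worst-case error of $\widehat\delta$ is asymptotically at least $\sqrt{1+s}$ times the minimax error. The example also shows that imposing the quantile restriction conditionally on the control errors does not restore the $\sqrt T$ rate of $\widehat\delta$.

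## 5 Conclusions

Under Assumptions 1–4, the minimax rate for the QTT is $\sqrt{\log N/N}+T^{-1/2}$. The two-stage method cannot be improved in rate, but its constant can be improved, and we have found the best constant when $T\log N/N\to\infty$. A uniform $\sqrt T$ rate with $N\propto T$ requires an additional assumption. Independence of treated and control errors is the natural candidate, but Theorem 1 shows that the data cannot confirm it.

The results have limitations. The upper bounds use a global minimizer in the first stage and a known number of factors. The exact constant is for the class $\mathcal P$, and Algorithm 2 does not adapt to $s$. The least favorable dependence changes with $N$. We make no claim about the validity of XZ's theorem once independence is added.

## Appendix A. Proofs

We begin with two lemmas for the upper bounds. The proof of Theorem 1 does not use them.

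Put $L=\min(\sqrt N,\sqrt T)$. Stochastic orders are uniform over $\mathcal P$. In the upper bounds, the constants $c,C$ depend only on the constants defining $\mathcal P$, while $O_p$ terms may also depend on $\eta$. The covariance inequality for bounded strongly mixing variables gives, for nonrandom functions $g_t$,
$$\operatorname{Var}\Big(\frac1T\sum_tg_t(\epsilon_{1t})\Big)\le\frac CT\max_t\|g_t\|_\infty^2. \tag{A.1}$$
Assumption 1 gives a constant $c_0>0$ such that
$$\#\{t:|w_t'b|\ge2c_0|b|\}\ge c_0T\quad\text{for every }b. \tag{A.2}$$
Define
$$\Psi_t=\frac1N\sum_{i\ge2}h_{it}(0)\lambda_i\lambda_i'\succeq\underline hI_r,\qquad Z_t=\Psi_t^{-1}\frac1N\sum_{i\ge2}\lambda_i\{\tau-\mathbf 1(\epsilon_{it}<0)\}.$$

**Lemma 1.** *There is a random matrix $R$ with $R'R\to_pI_r$ such that $e_t=R^{-1}\widehat f_t-f_t$ satisfies $\max_t|e_t|=O_p(1)$. Outside a set of $O_p(T/L)$ periods, $\max_t|e_t-Z_t|=O_p(1/L)$.*

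**Proof.** *Step 1: loadings.* This step recovers the rate of Chen, Dolado and Gonzalo (2021, Theorem 1), uniformly over $\mathcal P$. Write $\Pi=\Lambda F'$ for the true common component of the controls. By Assumption 2, a feasible matrix $\Pi+U$ has expected excess loss at least $c\|U\|_F^2$.

Let $E$ be an $N\times T$ matrix of independent signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum of the absolute centered excess loss over feasible $U$ with $\|U\|_F\le x$ is at most
$$4\sqrt{2r}\,x\,\mathbb E\|E\|_{\rm op}\le Cx(\sqrt N+\sqrt T).$$
Markov's inequality on dyadic shells then gives $\|\widehat\Pi-\Pi\|_F=O_p(\sqrt N+\sqrt T)$.

Put $\bar\Lambda=\widehat\Pi F(F'F)^{-1}$ and define $R$ by $\bar\Lambda=\widehat\Lambda R$. Then $N^{-1}\sum_i|\bar\lambda_i-\lambda_i|^2=O_p(L^{-2})$ and $R'R=\bar\Lambda'\bar\Lambda/N\to_pI_r$. Trimming gives $\max_t|e_t|=O_p(1)$.

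*Step 2: sign changes.* Let $m_i=\lceil L|\bar\lambda_i-\lambda_i|\rceil$. For a large constant $A_0$, we have $\sum_im_i\le A_0N$ with probability as close to one as desired. At most $2^{(A_0+1)N}$ vectors of nonnegative integers satisfy this inequality.

Let $\mathcal N$ be a $1/L$-net of the ball $|v|\le L^{-1/2}$ with at most $(3L)^r$ points, and put
$$U_t(m)=\max_{v\in\mathcal N}\#\{i\ge2:|\epsilon_{it}-\lambda_i'v|\le(B+1)(m_i+1)/L\}.$$
For fixed $m$ and $v$, the count has mean at most $C(A_0+1)N/L$. Since $N/L\ge\sqrt N$, Chernoff's bound gives
$$P\{U_t(m)>A_1N/L\}\le e^{-A_1N/(2L)}$$
for large $A_1$.

Let $p=\lceil T/L\rceil$, so that $p\ge L$. The periods are independent. Hence the probability that some admissible $m$ has $U_t(m)>A_1N/L$ in $p$ or more periods is at most
$$2^{(A_0+1)N}(eL)^pe^{-pA_1N/(2L)}\le2^{(A_0+1)N}e^{-A_1N/4}\to0$$
for large $A_1$. This union bound covers the data-dependent vector $m$.

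*Step 3: linearization.* Let $S_t(v)=N^{-1}\sum_i\lambda_i\{\mathbf 1(\epsilon_{it}<\lambda_i'v)-\tau\}$, so that $S_t(0)=-\Psi_tZ_t$. On the ball, $S_t(v)-S_t(0)$ has mean $\Psi_tv+O(1/L)$. It is an average of independent bounded terms with variance $O(L^{-1/2})$. By the inequalities of Bernstein and Hoeffding, the bounds
$$\max_{v\in\mathcal N}|S_t(v)-\Psi_t(v-Z_t)|\le C/L,\qquad |Z_t|\le L^{-1/2}/2$$
fail with probability at most $CN^re^{-cN^{1/4}}$. They therefore fail in $o_p(T/L)$ periods.

Discard these periods and those of Step 2. The convex function $v\mapsto N^{-1}\sum_i\rho_\tau(y_{it}-\bar\lambda_i'(f_t+v))$ has the subgradient
$$\bar S_t(v)=\frac1N\sum_i\bar\lambda_i\big\{\mathbf 1\big(y_{it}<\bar\lambda_i'(f_t+v)\big)-\tau\big\}.$$
For $v$ in the ball, with nearest net point $v^*$,
$$|\bar S_t(v)-S_t(v^*)|\le N^{-1}\sum_i|\bar\lambda_i-\lambda_i|+BU_t(m)/N.$$
So $|\bar S_t(v)-\Psi_t(v-Z_t)|\le A_2/L$ throughout the ball, for a constant $A_2$.

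For large $L$ the sphere $|v-Z_t|=2A_2/(\underline hL)$ lies in the ball, and $\bar S_t(v)'(v-Z_t)>0$ on it. By convexity, every minimizer lies inside this sphere. Trimming is then inactive, and the lemma follows. ∎

**Lemma 2.** *(a) $T^{-1}\sum_t|e_t|=O_p(1/L)$.*

*(b) Outside a set of $O_p(T/L)$ periods, $\max_t|e_t|\le C\omega_N+O_p(1/L)$.*

*(c) For fixed $\eta>0$ there are random numbers $\tilde e_t$ with*
$$\max_t|\tilde e_t|\le(1+\eta)\omega_N+O_p(1/L),\qquad\frac1T\sum_t\min\Big\{1,\frac{|\lambda_1'e_t-\tilde e_t|}{\gamma}\Big\}=O_p(1/L).$$

**Proof.** Parts (a) and (b) follow from Lemma 1, from $\mathbb E|Z_t|\le C/\sqrt N$, and from Hoeffding's bound $P(|Z_t|>C\omega_N)\le1/N$.

For (c), $\lambda_1'Z_t$ is a sum of independent centered terms of size $O(1/N)$. Its variance is $\tau(1-\tau)|\Psi_t^{-1}\lambda_1|^2/N\le\sigma^2/N$. For large $N$, Bernstein's inequality gives
$$P\{|\lambda_1'Z_t|>(1+\eta)\omega_N\}\le2\gamma^{1+\eta}.$$
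Set $\tilde e_t=0$ when this event occurs, and also in the exceptional periods of Lemma 1 and part (b). Set $\tilde e_t=\lambda_1'e_t$ otherwise. The first bound in (c) follows from Lemma 1. In the second, the exceptional periods contribute $O_p(1/L)$. The other periods contribute $O_p\{\gamma^{1+\eta}(\omega_N+1/L)/\gamma\}=o_p(1/L)$. ∎

**Proof of Theorem 1.** The factor will move along a short chain of states. We then exchange treated outcomes between neighboring states, in a way that is invisible once the state is hidden.

Choose $\eta\in(0,1/2)$ with $(1+\eta)(1-\zeta)<(1-\eta)^2$. In this proof constants may depend on $\eta$, but all bounds are uniform in $t$, $T$, $b$ and the state. Put
$$\ell=\gamma\log^2N,\qquad D=(1-\eta)\omega_N,\qquad J=\lfloor\ell/D\rfloor,\qquad M=\gamma^{-(1-\eta)}.$$
Then
$$J\to\infty,\qquad M\ell\to0,\qquad\ell^{-s}/J\to0. \tag{A.3}$$
Write $\lambda_1$ for the loading in $\beta^0$. In each period, independently, draw a state $j$ uniformly from $\{1,\dots,J\}$ and set $u_t=u^{(j)}=jD\lambda_1/|\lambda_1|^2$. It suffices to specify, in each state, the law of
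$$Y=(y_{it}-\lambda_i'f_t^0)_{i\ge2},\qquad V=y_{1t}-w_t^{0\prime}\beta^0 .$$

*Step 1: the controls.* Let $g$ be the normal density with $\tau$-quantile zero and $g(0)^2=(1+\eta/2)\underline h^2$. Choose a smooth, compactly supported $\xi$ with
$$\int\xi g=0,\qquad\int_{-\infty}^0\xi g=-g(0),\qquad I:=\int\xi^2g\le\frac{(1+\eta)\underline h^2}{\tau(1-\tau)} .$$
Such a function exists. The step function $g(0)\{\tau-\mathbf 1(y<0)\}/\{\tau(1-\tau)\}$ satisfies both equalities and satisfies the inequality strictly. It can be approximated in $L^2(g)$ by smooth compactly supported functions that keep the two linear constraints.

For small $x$, the function $g(y)\{1+\theta(x)\xi(y)\}$ is a positive density with $\tau$-quantile $x$, where
$$\theta(x)=-\int_0^xg\Big/\int_{-\infty}^x\xi g .$$
The function $\theta$ is smooth, with $\theta(0)=0$ and $\theta'(0)=1$. Let $P_j$ be the product of these laws over $i\ge2$, with $x=\lambda_i'u^{(j)}=O(\ell)$. If $Y\sim P_j$ in state $j$, the control errors have $\tau$-quantile zero. Their densities converge uniformly to $g$, together with each derivative, so Assumption 2 holds.

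*Step 2: overlap of neighboring states.* Between states $j$ and $j+1$, the squared increments of the tilts $\theta$ sum over $i$ to $(1+o(1))ND^2/|\lambda_1|^2$. Since $\xi$ is bounded, a Taylor expansion shows that under $P_{j+1}$ the variable $\log(dP_{j+1}/dP_j)$ has variance $O(\log N)$ and mean
$$(1+o(1))\frac{IND^2}{2|\lambda_1|^2}\le(1+o(1))(1+\eta)(1-\eta)^2\log(1/\gamma).$$
As $(1+\eta)(1-\eta)^2<1-\eta$, Chebyshev's inequality gives $P_{j+1}(dP_{j+1}/dP_j\le M)\to1$. Conditioning $P_{j+1}$ on this event yields a probability measure $\nu_j$ with
$$\nu_j\le(1+\eta)P_{j+1},\qquad\nu_j\le2MP_j . \tag{A.4}$$
The same argument yields another probability measure satisfying (A.4) with $P_j$ and $P_{j+1}$ interchanged.

*Step 3: the treated quantiles.* Let $H$ be the normal distribution function with variance one and $H(0)=\tau$, and let $h$ be its density. Under $P^0$, the law in state $j$ is $P_j(dY)\,h(v-jD)\,dv$.

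Under $P^b$, the $\tau$-quantile of $V$ in state $j$ must be
$$q_j=jD+\Delta_j,\qquad\Delta_j=(1-\zeta)\omega_N\big(b'w_t^0+b_\lambda'u^{(j)}\big).$$
Assumption 1 gives $|b|\le\sqrt{B_0}$. Hence $|\Delta_j|\le(1-\zeta+o(1))\omega_N$ and $|q_j|\le2\ell$. The increment $D'=q_{j+1}-q_j$ does not depend on $j$ and equals $(1+o(1))D$.

Let $\chi$ be smooth, even and compactly supported, with $\chi=1$ on $[-1,1]$ and $\int\chi=0$. Let $S$ be smooth and odd, with $S(x)=x$ on $[-2,2]$, $0\le S'\le1$, and $S'=0$ outside $[-3,3]$. Put $K(v)=\ell S(v/\ell)\chi(v)$. Then
$$K(q_j)=q_j,\qquad\int K=0,\qquad K'(v)=S'(v/\ell)+O(\ell).$$

Let $z_j=H(\Delta_j)-\tau$. For $0\le j\le J$, let $p_j=\min\{1,\,j/(\eta J),\,(J-j)/(\eta J)\}$ and define
$$a=\frac{\sum_{l=1}^Jz_l}{D'\sum_{l=1}^Jp_l},\qquad\mu_j=-\sum_{l=1}^j\{z_l+a(p_l-p_{l-1})q_l\},\qquad K_j=ap_jK+\mu_j\chi .$$
Summation by parts gives $\sum_l(p_l-p_{l-1})q_l=-D'\sum_lp_l$. Therefore $\mu_J=0$, and $K_0=K_J=0$. By the definition of $\mu_j$,
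$$H(q_j-jD)+K_j(q_j)-K_{j-1}(q_j)=\tau . \tag{A.5}$$

Since $\sum_lp_l=(1-\eta+o(1))J$, the choice of $\eta$ gives, for some $c>0$,
$$(1+\eta)|a|\le\frac{(1+\eta)(1-\zeta)}{(1-\eta)^2}h(0)+o(1)\le h(0)-c. \tag{A.6}$$
Also $|\mu_j|=O(\ell)$ and $|\mu_j-\mu_{j-1}|=O(\omega_N)$. In particular, $K_j'(v)=ap_jS'(v/\ell)+O(\ell)$, and $K_j'$ vanishes outside the support of $\chi$.

*Step 4: the exchange.* If $a\ge0$, take $\nu_j$ as in (A.4). If $a<0$, take the version with the roles interchanged. In state $j$, define
$$Q_j(dY,dv)=\big[P_j(dY)h(v-jD)+\nu_j(dY)K_j'(v)-\nu_{j-1}(dY)K_{j-1}'(v)\big]\,dv ,$$
where the terms involving $K_0$ and $K_J$ are zero.

We check that $Q_j$ is nonnegative. This is clear outside the support of $\chi$. On that support, and for either sign of $a$, the bracket is at least
$$P_j(dY)\big[h(v-jD)-(1+\eta)|a|\mathbf 1(|v|\le3\ell)-CM\ell\big].$$
This is nonnegative for large $N$, by (A.3) and (A.6). Since $\int K_j'=0$ for all $j$, the measure $Q_j$ is a probability measure with $Y$-marginal $P_j$. Let $P^b$ use the law $Q_j$ in state $j$.

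*Step 5: verification.* The added terms telescope, so
$$\frac1J\sum_jQ_j(dY,dv)=\frac1J\sum_jP_j(dY)h(v-jD)\,dv .$$
The periods are independent and the $Y$-marginals agree in each state. This proves (i).

Under $Q_j$, the distribution function of $V$ is $H(v-jD)+K_j(v)-K_{j-1}(v)$. By (A.5), $\epsilon_{1t}=V-q_j$ has $\tau$-quantile zero. The density of $V$ differs from $h(v-jD)$ by
$$a(p_j-p_{j-1})K'+(\mu_j-\mu_{j-1})\chi'.$$
The Hölder norm of order $s$ of this function is $O(\ell^{-s}/J+\omega_N)=o(1)$, so Assumption 3 holds. The factors determine the states, and the factors and parameters have moved by $o(1)$. This proves (ii).

Finally, $\int vK_j'(v)\,dv=-\int K_j=0$, so $\mathbb E[V\mid Y]$ does not depend on $Y$ under $Q_j$. Since $\int|K_j'|=O(\ell)$, the law $Q_j$ is within $O(\ell)$ of $P_j(dY)h(v-jD)\,dv$ in total variation. It is therefore within $O(\ell)$ of the product of its own marginals. This proves (iii). ∎

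**Proof of Corollary 1.** Take $\kappa'\in(1,\kappa)$, $\sigma'\in(\sigma/2,\sigma)$ and $\zeta'>0$ with $(1-\zeta')\kappa'\sigma'\ge(1-\zeta)\kappa\sigma$. Let $T_0=\lfloor T/2\rfloor$ and $\delta^0=0$. Before treatment, let $f_t^0$ cycle through the coordinate vectors $\mathbf e_1,\dots,\mathbf e_r$. After treatment, let $f_t^0=-(\kappa'-1)\mathbf e_1$. Choose bounded normalized control loadings, and a treated loading attaining $\sigma'$ in Assumption 4(i).

For every $b$, the quantity $m(b)=\max_t|b'w_t^0|$ satisfies $|b_\delta|\le\kappa'm(b)$ and $|b|\le Cm(b)$. The maximum is attained in at least $T/(3r)$ periods. Hence Assumption 4 survives $o(1)$ perturbations of the factors and of $\lambda_1$.

Apply Theorem 1 with $\sigma'$, $\zeta'$ and $b=\pm(\mathbf e_1',\kappa')'$. This gives two mixtures of members of $\mathcal P$ with the same observed law and with QTTs at least $2(1-\zeta)\kappa\omega_N$ apart. An estimate cannot be strictly within $(1-\zeta)\kappa\omega_N$ of both, which proves the first bound.

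For the second, take independent normal errors, with variance one for the treated unit, and $\delta\in\{0,T^{-1/2}\}$. The Kullback–Leibler divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, so the two error probabilities sum to at least $1/2$. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $r=1$, all reference loadings equal to one, $f_t^0=1-2d_t$, $\delta^0=0$ and $b=\pm(1,2)'$. Then $b'w_t^0$ is the same in every period, so the vectors $(u_t,\epsilon_{1t},\dots,\epsilon_{N+1,t})$ are i.i.d. over $t$. We check the assumptions in XZ's numbering.

- Assumption 1 holds after dividing the factors by $(T^{-1}\sum_tf_t^2)^{1/2}=1+o(1)$ and rescaling the loadings. This changes neither the errors nor $\delta$.
- Assumptions 2 and 7(iv) hold because the control densities converge to $g$ with each derivative, and the treated densities are continuous and converge uniformly to $h$.
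- Assumption 3 holds because each $P_j$ is a product measure. Assumption 4 holds because the treated errors are i.i.d.
- Assumption 5(i) holds because the pre- and post-treatment factors have disjoint supports. A single conditional density of $\epsilon_{1t}$ given $f_t$ therefore serves all periods.
- The matrix $T^{-1}\sum_tw_tw_t'$ has a positive definite limit $\Upsilon$. The matrices in Assumptions 5(ii), 6 and 7(i) are $h(0)\Upsilon$, $\tau(1-\tau)\Upsilon$ and $g(0)$.
- The remaining conditions concern $T_0/T$, $N/T$, the parameter spaces, the kernel and the bandwidth. They hold by choice.

The two QTTs differ by $4(1-\zeta)\omega_N$. ∎

In the remaining proofs we fix a small failure probability. We work on an event where the $O_p$ terms of Lemma 2 are bounded by a constant $A$ times their rates. Averages of the treated errors at nonrandom thresholds are controlled unconditionally by (A.1). Thus the proofs of Theorems 2 and 3 never condition on the controls.

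**Proof of Theorem 2.** Reparametrize the second stage using the regressors $\bar w_t=((f_t+e_t)',d_t)'$. This leaves $\widehat\delta$ unchanged. For a unit vector $u$ and a nonrandom $x=o(1)$, a subgradient of the criterion at $\beta+xu$, in direction $u$, is
$$\mathcal D(u)=\frac1T\sum_tu'\bar w_t\{\mathbf 1(\epsilon_{1t}<\vartheta_t)-\tau\},\qquad\vartheta_t=\lambda_1'e_t+xu'\bar w_t .$$
By Lemma 2(a) and (A.1), uniformly in $u$,
$$\mathcal D(u)=\frac1T\sum_tX_t+O_p(1/L),\qquad X_t=u'w_t\{\mathbf 1(\epsilon_{1t}<\vartheta_t)-\mathbf 1(\epsilon_{1t}<0)\}.$$

Outside $AT/L$ periods, $|\vartheta_t-xu'w_t|\le x_0:=C(\omega_N+A/L)$. In those periods $X_t<0$ requires $\vartheta_t$ and $u'w_t$ to have opposite signs, which forces $|\vartheta_t|\le x_0$. Hence $X_t\ge-C\mathbf 1(|\epsilon_{1t}|\le x_0)$.

Take a finite $c_0/(B+1)$-net of the unit sphere, and let $u^*$ be the net point nearest to $u$. By (A.2), at least $c_0T$ periods have $|w_t'u^*|\ge2c_0$. If $c_0x\ge2x_0$, each such period that is not exceptional satisfies
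$$X_t\ge c_0\mathbf 1\{0<\operatorname{sgn}(w_t'u^*)\epsilon_{1t}<c_0x/2\}.$$
Applying Assumption 3 and (A.1) to these finitely many averages gives
$$\inf_u\mathcal D(u)\ge cx-Cx_0-O_p(1/L).$$
This is positive with probability as close to one as desired when $x=C'\omega_N+A'/L$, for a fixed $C'$ and a large $A'$.

By convexity, the minimizer lies within $x$ of $\beta$. In the original coordinates, with $\beta^*=(\lambda_1'R^{-1},\delta)'$,
$$|\widehat\beta-\beta^*|\le C\omega_N+O_p(1/L). \tag{A.7}$$
The theorem follows because $1/L\le T^{-1/2}+o(\omega_N)$. ∎

**Proof of Theorem 3.** Put $z_j=\widehat q_j+c_j'(\widehat\beta-\beta^*)$. Whenever Step 3 of Algorithm 2 is feasible,
$$\check\delta-\delta=\sum_j\pi_jz_j. \tag{A.8}$$

*Step 1: the weights.* By linear programming duality, the minimum of $\sum_j|\pi_j|$ equals the supremum of $b_\delta$ over all $b$ with $|c_j'b|\le1$ for every retained $j$. The program is feasible when this supremum is finite. Take any such $b$ and put $\bar b=(b_\lambda'R,b_\delta)'$.

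At most $\eta T$ of the points $\widehat w_t$ lie within $\eta$ of a discarded center. By Lemma 2(a), only $o_p(T)$ of them lie further than $\eta$ from $((Rf_t)',d_t)'$. So, with probability tending to one, all but $2\eta T$ periods satisfy
$$|w_t'\bar b|\le1+2\eta|b|.$$
Let $4\eta<\min(c_0,1/B)$. Since $|\bar b|\ge|b|/2$, (A.2) gives $c_0|b|\le1+2\eta|b|$, so $|b|\le2/c_0$. Assumption 4(ii) then gives $|b_\delta|\le(1+C\eta)\kappa$. Thus the program is feasible and
$$\sum_j|\pi_j|\le(1+C\eta)\kappa . \tag{A.9}$$

*Step 2: a monotone bound.* We have
$$-\widehat\epsilon_t=\widehat w_t'(\widehat\beta-\beta^*)+\lambda_1'e_t-\epsilon_{1t}.$$
The functions $G_\pm$ are bounded and Lipschitz. By Lemma 2(c), replacing $\lambda_1'e_t$ by $\tilde e_t$ changes $M_j(q)$ by $O_p(1/L)$, uniformly in $q$. By (A.7), after enlarging $A$, every period with $\varphi_j(\widehat w_t)>0$ satisfies
$$|(\widehat w_t-c_j)'(\widehat\beta-\beta^*)+\tilde e_t|\le x_1:=(1+C\eta)\omega_N+A/L,$$
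$$|\widehat w_t'(\widehat\beta-\beta^*)+\tilde e_t|\le x_2:=C\omega_N+A/L .$$
Let $x_3=B^2\eta x_2+A'/L$ and $q^+=x_1+x_3-c_j'(\widehat\beta-\beta^*)$. Monotonicity of $G_\pm$ gives
$$M_j(q^+)\ge\frac1T\sum_t\varphi_j(\widehat w_t)X_t-O_p(1/L),$$
where
$$X_t=G_+\!\Big(\frac{x_3-\epsilon_{1t}}\gamma\Big)-G_-\!\Big(\frac{x_2-\epsilon_{1t}}\gamma\Big)-\tau .$$

*Step 3: mean and fluctuation.* Let $F_t$ be the distribution function of $\epsilon_{1t}$. Then $\mathbb E\,G_\pm((x-\epsilon_{1t})/\gamma)=\int k_\pm(v)F_t(x-\gamma v)\,dv$. A Taylor expansion and the vanishing moments of $k$ give
$$\int k(v)F_t(-\gamma v)\,dv=\tau+O(\gamma^{1+s})=\tau+O(N^{-1/2}).$$
The density bounds of Assumption 3, with $\int k_+\ge1$ and $\int k_-\le\eta$, now yield
$$\mathbb EX_t\ge x_3/B-B\eta x_2-O(1/L)=A'/(BL)-O(1/L).$$

For the fluctuation, Lemma 2(a) gives
$$\frac1T\sum_t\varphi_j(\widehat w_t)(X_t-\mathbb EX_t)=W_j(R)+O_p(1/L),$$
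where $W_j(Q)=T^{-1}\sum_t\varphi_j(Qf_t,d_t)(X_t-\mathbb EX_t)$ for an $r\times r$ matrix $Q$.

With probability tending to one, $R$ lies in the cube $[-2,2]^{r\times r}$. By the Sobolev inequality, the supremum of $W_j^2$ over the cube is at most a constant times the sum of the squared $L^2$ norms of its derivatives of orders $0,\dots,r^2$. At each nonrandom $Q$, each derivative has second moment $O(1/T)$ by (A.1). Hence $W_j(R)=O_p(T^{-1/2})$.

*Step 4: conclusion.* For each retained $j$,
$$M_j(q^+)\ge\frac{\eta A'}{nBL}-O_p(1/L),$$
and the bound on the remainder does not depend on $A'$. For large $A'$ the right side is positive with probability as close to one as desired. Then $\widehat q_j<q^+$, so $z_j<x_1+x_3$. The symmetric argument bounds $z_j$ from below. Since $n$ is fixed,
$$\max_j|z_j|\le(1+C\eta)\omega_N+O_p(1/L).$$
Combine this with (A.8) and (A.9), use $1/L\le T^{-1/2}+o(\omega_N)$, and take $\eta$ small. ∎

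**Proof of Proposition 1.** Put $x=\sigma\sqrt{\log N/N}$ and $E_t=\{Z_t>(1-\zeta/3)x\}$. Here $Z_t/\sigma$ is an average of $N$ independent signs, so Stirling's formula gives $P(E_t)=N^{-(1-\zeta/3)^2/2+o(1)}$. Define $a_N$ by $P(|\mathcal N(0,1)|\le a_N)=P(E_t)$. Then $a_N/x\to\infty$.

Given the controls, draw the $\epsilon_{1t}$ independently. On $E_t$, use the standard normal law conditioned on $[-a_N,a_N]$. Off $E_t$, condition on the complement. The resulting errors are i.i.d. standard normal and are conditionally symmetric.

Let $v$ be the estimation error in the coordinates $\bar w_t$, so that $|v|=O_p(x)$ by (A.7). Put $\vartheta_t=e_t+\bar w_t'v$. Given the controls, the treated errors have a joint density, so almost surely at most two residuals vanish. The first-order condition and Lemma 2(a) give
$$\frac1T\sum_tw_t\{\mathbf 1(\epsilon_{1t}<\vartheta_t)-1/2\}=O_p(1/L).$$
The two values of $w_t$, namely $(1,0)'$ and $(-1,1)'$, are linearly independent. So the average of $\mathbf 1(\epsilon_{1t}<\vartheta_t)-1/2$ is $O_p(1/L)$ both before and after treatment.

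By Lemmas 1 and 2, outside $O_p(T/L)$ periods we have $\vartheta_t=w_t'v+Z_t+o_p(x)$ uniformly. In those periods $|\vartheta_t|<a_N$, with probability tending to one.

Suppose $w_t'v\ge-(1-\zeta)x$ in one of the two regimes, and consider its nonexceptional periods. On $E_t$ we have $\vartheta_t\ge\zeta x/3$. Off $E_t$ we have $|\epsilon_{1t}|>a_N$. In both cases,
$$\mathbf 1(\epsilon_{1t}<\vartheta_t)\ge\mathbf 1(\epsilon_{1t}<\zeta x/3).$$
The average for that regime is then at least $c\zeta x-O_p(1/L)$. Since $xL\to\infty$, the supposition has probability tending to zero.

Therefore $v_\lambda<-(1-\zeta)x$ and $v_\delta-v_\lambda<-(1-\zeta)x$ with probability tending to one. Adding these inequalities gives $\widehat\delta-\delta=v_\delta<-2(1-\zeta)x$. ∎
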